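# Existence of Minty Solutions and Sard's Theorem in Stampacchia Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Minty variational inequality with operator $f'$ has a solution on a set $K\subseteq\mathbb R^n$. We ask how many values $f$ can take at the solutions of the corresponding Stampacchia inequality, with no regularity imposed on $K$. These values form a null set if $n\leqslant3$ and $f$ is of class $C^n$, and also if $n=4$ and $f$ is a Gevrey function of order $3$. The order $3$ is exact. For each $\sigma>3$ we construct a convex body in $\mathbb R^4$ and a Gevrey function of order $\sigma$, increasing along rays from its unique minimizer, whose values at Stampacchia solutions fill an interval. In $\mathbb R^5$ a quadratic function does the same. More generally, for each $n\geqslant2$ and each dimension of the nonempty Minty solution set, we determine which classes $C^r$ and which Gevrey classes force these values to form a null set. The borderline case rests on a logarithmic estimate for near-critical values in the plane.

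**Key words:** Gevrey classes, increasing along rays functions, Minty variational inequality, Sard's theorem, Stampacchia variational inequality

## 1. Introduction

Two variational inequalities are commonly attached to the minimization of a differentiable function $f$ over a set $K\subseteq\mathbb R^n$. They ask, respectively, for points $x^*\in K$ and $x\in K$ such that:

$$\text{Minty VI}(f',K)\qquad \langle f'(y),x^*-y\rangle\leqslant0,\quad\forall y\in K,$$

$$\text{Stampacchia VI}(f',K)\qquad \langle f'(x),y-x\rangle\geqslant0,\quad\forall y\in K.$$

Crespi, Ginchev and Rocca (2005) proved that a point $x^*$ in the kernel of a star-shaped set $K$ solves the first problem exactly when $f$ increases along the rays from $x^*$ (for short, $f\in\mathrm{IAR}(K,x^*)$). They deduced that such functions share several properties of convex functions. There is no strict local minimizer other than $x^*$, and on a closed set uniqueness of the minimizer implies well-posedness.

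We study how far this analogy extends to the second problem. Call $f(x)$ a *Stampacchia value* when $x$ solves Stampacchia VI$(f',K)$. A convex function has at most one such value. The two problems are also equivalent under strong star monotonicity (Khanh and Lara (2026)). If one only assumes that a Minty solution exists, there may be many Stampacchia values, and it is Stampacchia solutions that polynomial-time methods approximate (Anagnostides et al. (2025)). A modest substitute for uniqueness would be a theorem of Sard type, stating that these values form a null set.

At interior points of $K$ this is the theorem of Morse (1939) and Sard (1942). There are versions for stratifiable data (Ioffe (2008)) and for Lipschitz selections of smooth functions (Barbet et al. (2016)), but the boundary of a general convex set has no such structure. The closest results concern functions of two variables with generalized second derivatives (Bates (1993); Pavlica and Zajíček (2006); Bourgain, Korobkov and Kristensen (2013)) and distance functions (Ferry (1976); Fu (1985)). They correspond to feasible sets in $\mathbb R^3$. Without a Minty solution one cannot go further, even for quadratic $f$ (Remark 2).

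We show that a Minty solution gains exactly one dimension, and that within the Gevrey scale it does so exactly for orders $\sigma\leqslant3$. This is a case of the following classification, in which $n\geqslant2$ and $p$ is the codimension of the affine hull of the nonempty Minty solution set.

| Codimension | The Stampacchia values form a null set, for every $K$, if $f$ is | They can fill an interval, on a convex body, with $f$ |
|---|---|---|
| $p\leqslant2$ | of class $C^n$ | of class $C^{n-1}$ |
| $p=3$ | of class $C^r$, $r=\max\{n,2n-4\}$ | of class $C^{r-1}$ |
| $p=4$ | Gevrey of order $\frac{n-1}{n-3}$ | Gevrey of any larger order |
| $p\geqslant5$ | (no smoothness suffices) | quadratic |

For $f\in C^r$ we also find the largest possible Hausdorff dimension of the set of Stampacchia values.

The delicate case is $p=4$. It requires a rate in the planar Sard theorem at the critical smoothness, where the estimates of Yomdin (1983) give no positive power. Theorem 3 provides the rate $\log^{-2}$, and this exponent determines the Gevrey threshold.

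Section 2 contains a geometric reduction, Sections 3 and 4 the positive results, and Section 5 the examples.

## 2. The Set of Stampacchia Values

In this section we use the Minty solutions to separate the variables into two groups. Only the second group is affected by the irregularity of $K$.

From now on $n\geqslant2$, the set $K\subseteq\mathbb R^n$ is arbitrary, and $f$ is defined on an open set containing $K$. Smoothness assumptions refer to that open set. We write $|A|$ for Lebesgue measure and $\mathcal H^\alpha$ for Hausdorff measure. A convex body is a compact convex set with nonempty interior. The letters $c,C$ denote positive constants which may change from line to line.

DEFINITION 1. We denote by $M$ and $S$ the solution sets of Minty VI$(f',K)$ and Stampacchia VI$(f',K)$. When $M\neq\emptyset$, we set $m=\dim\operatorname{aff}M$ and $p=n-m$.

DEFINITION 2. Let $\sigma\geqslant1$. A $C^\infty$ function $f$ is Gevrey of order $\sigma$ (for short, $f\in G^\sigma$) if on each compact subset of its domain there is a $C$ such that, for every $j$, all partial derivatives of order $j$ are bounded by $C^{j+1}(j!)^\sigma$.

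The classes $G^\sigma$ increase with $\sigma$, and $G^1$ consists of the analytic functions. Each class is closed under products, differentiation and composition, and contains bump functions when $\sigma>1$ (Rodino (1993)). An implicit function defined by a $G^\sigma$ equation with nonvanishing partial derivative is again in $G^\sigma$ (Komatsu (1979)).

We need two known results. The first is in (Crespi, Ginchev and Rocca (2005), Corollaries 1 and 2) and the second in (Federer (1969), Theorem 3.4.3).

THEOREM 1.

(i) *Let $K$ be convex, $f$ differentiable and $x^*\in K$. Then $x^*\in M$ if and only if $f\in\mathrm{IAR}(K,x^*)$. In particular $M\subseteq\operatorname{argmin}(f,K)$.*

(ii) *Let $r,k\geqslant1$. The critical values of a real $C^r$ function on an open subset of $\mathbb R^k$ form an $\mathcal H^{k/r}$-null set.*

DEFINITION 3. Let $d,q\geqslant0$, let $F$ be a $C^2$ function on an open set $U\subseteq\mathbb R^d\times\mathbb R^{q+1}$, and let $Z\subseteq U$. The pair $(F,Z)$ is admissible of type $(d,q)$ if for all $z=(\tau,w)$ and $z'=(\tau',w')$ in $Z$ we have:

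$$\partial_\tau F(z)=0,\qquad \partial_wF(z)\neq0,\qquad\langle\partial_wF(z),w'-w\rangle\geqslant0.$$

PROPOSITION 1. *Let $M\neq\emptyset$ and let $f$ be of class $C^r$, $r\geqslant2$, or of class $G^\sigma$. Then $f(S)$ is contained in the union of:*

(i) *the critical values of $f$ and of its restriction to $\operatorname{aff}M$ (the latter being a single value if $m=0$);*

(ii) *when $p\geqslant2$, finitely many sets $F(Z)$, where $(F,Z)$ is admissible of type $(m+1,p-2)$ and $F$ is of the same class as $f$.*

*Proof.* Let $x\in S$ and $x^*\in M$. Testing each inequality at the solution of the other gives $\langle f'(x),x^*-x\rangle=0$. This identity extends to all $x^*\in\operatorname{aff}M$. After a rigid motion, $\operatorname{aff}M=\mathbb R^m\times\{0\}$. Writing $x=(a,b)\in\mathbb R^m\times\mathbb R^p$, we obtain:

$$\partial_af(x)=0,\qquad\langle\partial_bf(x),b\rangle=0.\tag{1}$$

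The points with $b=0$ or $f'(x)=0$ are covered by (i). By (1), other points exist only if $p\geqslant2$.

Each remaining point lies in one of the half-spaces $\pm b_i>0$. By symmetry it suffices to consider $b_p>0$. There we write $b=t(w,1)$ with $t>0$, and put $\tau=(a,t)$ and $F(\tau,w)=f(a,tw,t)$. Let $Z$ be the set of the remaining points of $S$ in these coordinates.

On $Z$ we have $\partial_\tau F=0$ by (1), and hence $\partial_wF\neq0$. If $x,x'$ correspond to $z,z'\in Z$, then (1) also gives:

$$0\leqslant\langle f'(x),x'-x\rangle=t'\langle\partial_bf(x),(w'-w,0)\rangle=\frac{t'}t\langle\partial_wF(z),w'-w\rangle.\qquad\square$$

The next lemma uses the parametrization of a monotone set by the sum of its two components (Minty (1962)).

LEMMA 1. *Let $(F,Z)$ be admissible of type $(d,q)$. Each point of $Z$ lies in an open box $U_0$, with compact closure in $U$, for which there is a bounded map $\xi:Z\cap U_0\to\mathbb R^q$ such that, for all $z,z'\in Z\cap U_0$:*

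$$\|w-w'\|\leqslant2\|\xi(z)-\xi(z')\|,\qquad|\langle\partial_wF(z),w'-w\rangle|\leqslant C\|\xi(z)-\xi(z')\|^2.\tag{2}$$

*Proof.* Put $\nu=-\partial_wF(z)/\|\partial_wF(z)\|$ and $\zeta=w+\nu$, and define $\nu',\zeta'$ from $z'$ in the same way. In the identity

$$\|\zeta-\zeta'\|^2=\|w-w'\|^2+2\langle\nu,w-w'\rangle+2\langle\nu',w'-w\rangle+\|\nu-\nu'\|^2\tag{3}$$

all four terms on the right are nonnegative. Consequently:

$$0\leqslant\langle\nu,\zeta-\zeta'\rangle=\langle\nu,w-w'\rangle+\tfrac12\|\nu-\nu'\|^2\leqslant\tfrac12\|\zeta-\zeta'\|^2.$$

Choose $U_0$ so small that $\|\zeta-\zeta'\|\leqslant\frac12$ and $\|\nu-\nu_0\|\leqslant\frac14$ on it, for a fixed unit vector $\nu_0$. Then $|\langle\nu_0,\zeta-\zeta'\rangle|\leqslant\frac12\|\zeta-\zeta'\|$. Let $\xi(z)$ be the orthogonal projection of $\zeta$ on $\nu_0^\perp\cong\mathbb R^q$. We get $\|\zeta-\zeta'\|\leqslant2\|\xi(z)-\xi(z')\|$, and (2) follows from (3). $\square$

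## 3. Minty Variational Inequalities and Functions of Class $C^r$

In this section we bound the Hausdorff dimension of $f(S)$. We use the decomposition of Morse (1939) in a form with parameters, as in (Moreira (2001)), and include its short proof. A *modulus* is a nondecreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, with $\omega(0+)=0$.

LEMMA 2. *Let $U\subseteq\mathbb R^d\times\mathbb R^N$ be open, $A\subseteq U$, and let $k\geqslant0$ be an integer. Then $A$ is a countable union of sets $\psi(A')$ with the following properties.*

(i) *$A'$ lies in a bounded open box $B\times W\subseteq\mathbb R^e\times\mathbb R^N$, where $e\leqslant d$, and $\psi(\lambda,w)=(T(\lambda,w),w)$ is a $C^1$ map from a neighborhood of the closed box into $U$.*

(ii) *For each $H\in C^k(U)$ vanishing on $A$ there is a modulus $\omega$ such that:*

$$|H(\psi(\lambda',w))|\leqslant\omega(\|\lambda'-\lambda\|)\,\|\lambda'-\lambda\|^k,\qquad\forall(\lambda,w)\in A',\ \forall\lambda'\in B.$$

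*Proof.* If $d=0$ or $k=0$, take the identity on countably many boxes and use uniform continuity. Otherwise we argue by induction on $d+k$. Let $A^0$ be the set of points of $A$ at which $\partial_\tau H=0$ for every $H\in C^k(U)$ vanishing on $A$.

Decompose $A^0$ by the case $(d,k-1)$. The resulting estimate applies to the components of $\partial_\tau H$. Integrating $\partial_\lambda(H\circ\psi)=(\partial_\tau H\circ\psi)\,\partial_\lambda T$ from $\lambda$ to $\lambda'$ gives (ii).

Near a point of $A\setminus A^0$, the implicit function theorem places $A$ in the image of a $C^k$ map $\psi_0(\hat\tau,w)=(T_0(\hat\tau,w),w)$, defined on an open subset of $\mathbb R^{d-1}\times\mathbb R^N$. Decompose $\psi_0^{-1}(A)$ by the case $(d-1,k)$ and compose with $\psi_0$. Countably many such neighborhoods cover $A\setminus A^0$. $\square$

THEOREM 2. *Let $f\in C^r$, where $r\geqslant1$ is an integer, and let $M\neq\emptyset$. Then $\mathcal H^\alpha(f(S))=0$, where:*

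$$\alpha=\max\left\{\frac nr,\ \frac{p-2}2+\frac{m+1}r\right\}.\tag{4}$$

*Proof.* If $r=1$, then $\alpha>1$ and there is nothing to prove. Let $r\geqslant2$. By Proposition 1 and Theorem 1(ii), it suffices to show that $F(Z)$ is $\mathcal H^{q/2+d/r}$-null when $(F,Z)$ is admissible of type $(d,q)$, $d\geqslant1$ and $F\in C^r$.

We may restrict $F$ to a box given by Lemma 1. Apply Lemma 2 there with $A=Z$ and $k=r-1$, and fix one piece $\psi(A')$. Let $z=\psi(\lambda,w)$ and $z'=\psi(\lambda',w')$, with both arguments in $A'$. Since $\partial_\tau F$ vanishes on $Z$, integration in $\lambda$ gives a modulus $\omega$ such that:

$$|F(z')-F(\psi(\lambda,w'))|\leqslant\omega(\|\lambda-\lambda'\|)\,\|\lambda-\lambda'\|^r.$$

Since $\psi$ is Lipschitz and $\partial_\tau F(z)=0$, Taylor's formula at $z$ gives:

$$|F(\psi(\lambda,w'))-F(z)-\langle\partial_wF(z),w'-w\rangle|\leqslant C\|w-w'\|^2.$$

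Together with (2), these inequalities yield:

$$|F(z)-F(z')|\leqslant C\|\xi(z)-\xi(z')\|^2+\omega(\|\lambda-\lambda'\|)\,\|\lambda-\lambda'\|^r.$$

For small $\delta>0$ put $\varepsilon=\omega(\delta)\delta^r$. Partition the range of $\lambda$ into cubes of diameter $\delta$, and that of $\xi$ into cubes of diameter at most $\varepsilon^{1/2}$. This covers $F(\psi(A'))$ by at most $C\delta^{-d}\varepsilon^{-q/2}$ sets of diameter at most $C\varepsilon$. The sum of their diameters raised to the power $q/2+d/r$ is at most $C\omega(\delta)^{d/r}$, which tends to $0$ with $\delta$. $\square$

COROLLARY 1. *Let $M\neq\emptyset$. Then $|f(S)|=0$ if $p\leqslant2$ and $f\in C^n$, or if $p=3$ and $f\in C^r$ with $r=\max\{n,2n-4\}$.*

*Proof.* In both cases $\alpha\leqslant1$. $\square$

## 4. Minty Variational Inequalities and Gevrey Functions

In this section we treat $p=4$, where the exponent (4) exceeds $1$ for every $r$. We begin with an estimate in the plane. One may think of $u$ as the norm of the gradient of $g$, and of $A_k$ as a set of near-critical values.

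THEOREM 3. *Let $u:\mathbb R^2\to[0,\infty)$ be $1$-Lipschitz, with $\Omega=\{u<2\}$ bounded. Let $g:\mathbb R^2\to\mathbb R$ be locally Lipschitz, with $\|g'\|\leqslant u$ almost everywhere. Set:*

$$A_k=\{v\in\mathbb R\mid\ |g(x)-v|+u(x)^2\leqslant2^{-k}\text{ for some }x\in\mathbb R^2\}.$$

*Then $\sum_{k\geqslant2}k|A_k|\leqslant C|\Omega|$, with an absolute constant $C$.*

*Proof.* For $j\geqslant0$, let $\mathcal D_j$ be the family of half-open dyadic intervals of length $2^{-j}$. For each such interval $I$ put:

$$\Delta_I(x)=\operatorname{dist}(g(x),I)+u(x)^2,$$

$$V(I)=\big|\{\Delta_I<|I|\}\big|,\qquad e(I)=|I|^{-1/2}\int_{\{\Delta_I<2|I|\}}u\,dx.$$

Note that $\|\Delta_I'\|\leqslant3u$ almost everywhere and that $\{\Delta_I<2|I|\}\subseteq\Omega$.

*Step 1: two inequalities between $V$ and $e$.* The function $\phi=\min\{1,\max\{0,2-\Delta_I/|I|\}\}$ is Lipschitz, has compact support, and equals $1$ on $\{\Delta_I<|I|\}$. The planar Sobolev inequality $\|\phi\|_{L^2}\leqslant\|\phi'\|_{L^1}$ gives:

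$$e(I)\geqslant\tfrac13\big(V(I)\,|I|\big)^{1/2}.\tag{5}$$

Fix $x$. In each generation at most six intervals $J$ satisfy $\Delta_J(x)<2|J|$, and for each of them $|J|^{-1/2}u(x)<\sqrt2$. Hence the sum of $|J|^{-1/2}u(x)$ over all these intervals is at most $6\sqrt2/(1-2^{-1/2})<30$. Moreover, $J\subsetneq I$ implies $\{\Delta_J<2|J|\}\subseteq\{\Delta_I<|I|\}$. Integrating in $x$, we get:

$$\sum_{J\subsetneq I}e(J)\leqslant30\,V(I),\qquad\sum_Je(J)\leqslant30\,|\Omega|.\tag{6}$$

*Step 2: a recursion.* Fix $k\geqslant2$ such that the compact set $A_k$ has positive measure, and put $\mu(I)=|A_k\cap I|$. In this step we only consider intervals of generations $j\leqslant k-1$ with $\mu(I)>0$. For these we set $\theta(I)=V(I)/\mu(I)$.

For each such $I$ there is a point $x$ with $\Delta_I(x)\leqslant|I|/2$. On the disc of radius $|I|^{1/2}/10$ about $x$ we have $u\leqslant|I|^{1/2}$, and therefore $\Delta_I<|I|$. Using $\mu(I)\leqslant|I|$, first here and then in (5), we find:

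$$\theta(I)\geqslant\frac\pi{100},\qquad e(I)\geqslant\tfrac13\,\mu(I)\,\theta(I)^{1/2}.\tag{7}$$

Let $I\in\mathcal D_j$, and let $h\geqslant1$ be an integer with $j+h\leqslant k-1$. From (6) and (7):

$$\theta(I)\geqslant\frac h{90}\sum_{i=j+1}^{j+h}\ \sum_{J\in\mathcal D_i,\ J\subset I}\frac{\mu(J)}{h\,\mu(I)}\,\theta(J)^{1/2}.$$

The weights in this double sum add up to $1$. Define:

$$L_j=\sum_{I\in\mathcal D_j}\frac{\mu(I)}{|A_k|}\log\theta(I).$$

Taking logarithms, using concavity and averaging over $I$, we obtain:

$$L_j\geqslant\log\frac h{90}+\frac1{2h}\sum_{i=j+1}^{j+h}L_i.\tag{8}$$

*Step 3: solution of the recursion.* For $1\leqslant h\leqslant k$ put:

$$\Lambda(h)=\min_{0\leqslant j\leqslant k-h}L_j-2\log h.$$

By (7), $\Lambda(1)\geqslant-2\log360$. By (8), $\Lambda(2h)\geqslant\frac12\Lambda(h)-\log360$ whenever $2h\leqslant k$. Thus $\Lambda(h)\geqslant-2\log360$ for every power of two $h\leqslant k$. For such $h$ and $j\leqslant k-h$, (7) and Jensen's inequality give:

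$$\sum_{I\in\mathcal D_j}e(I)\geqslant\tfrac13|A_k|\exp(L_j/2)\geqslant\frac{h\,|A_k|}{1080}.$$

Given $j\geqslant1$, take $k=2j$ and let $h$ be the largest power of two not exceeding $j$. Then $\sum_{I\in\mathcal D_j}e(I)\geqslant j|A_{2j}|/2160$, which is trivially true also when $|A_{2j}|=0$. The numbers $e(I)$ do not depend on $k$, so (6) yields $\sum_jj|A_{2j}|\leqslant C|\Omega|$. Since $A_{2j+1}\subseteq A_{2j}$, the assertion follows. $\square$

REMARK 1. Let $g$ have a Lipschitz gradient on $\mathbb R^2$ and let $B$ be a disc. After multiplying $g$ by a constant, Theorem 3 applies with $u=\|g'\|+\frac12\operatorname{dist}(\cdot,B)$. As $|A_k|$ is nonincreasing, we get:

$$\big|\{g(x)\mid x\in B,\ \|g'(x)\|\leqslant\varepsilon\}\big|=o\big(\log^{-2}(1/\varepsilon)\big),\qquad\varepsilon\to0.$$

This logarithmic gain leaves room for additional variables, provided that the dependence on them is sufficiently flat.

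LEMMA 3. *Let $d\geqslant1$, $c>0$, and $\eta(s)=\exp(-cs^{-d/2})$ for $s>0$, $\eta(0)=0$. Let $E$ be a bounded set of points $z=(\xi_z,\tau_z,v_z)\in\mathbb R^2\times\mathbb R^d\times\mathbb R$ such that:*

$$|v_z-v_{z'}|\leqslant C\big(\|\xi_z-\xi_{z'}\|^2+\eta(\|\tau_z-\tau_{z'}\|)\big),\qquad\forall z,z'\in E.$$

*Then $Y=\{v_z\mid z\in E\}$ is a null set.*

*Proof.* Passing to the closure and rescaling $v$, we may assume that $E$ is nonempty and compact and that $C=1/32$. Fix $t\in\mathbb R^d$ and put:

$$\delta_z=\eta(2\|t-\tau_z\|),\qquad\rho_z(x)=\big(\|x-\xi_z\|^2+\delta_z\big)^{1/2}.$$

Since $\eta(\|\tau_z-\tau_{z'}\|)\leqslant\delta_z+\delta_{z'}$, for every $x\in\mathbb R^2$ we have:

$$|v_z-v_{z'}|\leqslant\tfrac1{16}\big(\rho_z(x)^2+\rho_{z'}(x)^2\big).\tag{9}$$

Define:

$$u(x)=\min_{z\in E}\rho_z(x),\qquad g(x)=\min_{z\in E}\big(v_z+\tfrac18\rho_z(x)^2\big).$$

The function $u$ is $1$-Lipschitz, $g$ is locally Lipschitz, and $\{u<2\}$ lies in a disc independent of $t$. Suppose that $z$ attains $g(x)$ and $z'$ attains $u(x)$. By (9):

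$$\tfrac18\big(\rho_z(x)^2-u(x)^2\big)\leqslant v_{z'}-v_z\leqslant\tfrac1{16}\big(\rho_z(x)^2+u(x)^2\big),$$

so $\rho_z(x)^2\leqslant3u(x)^2$. If $g$ is differentiable at $x$, then $g'(x)=(x-\xi_z)/4$, and hence $\|g'(x)\|\leqslant u(x)$. Theorem 3 now gives $\sum_{k\geqslant2}k|A_k(t)|\leqslant C_1$ for the corresponding sets $A_k(t)$, with $C_1$ independent of $t$.

For any $z\in E$ we have $u(\xi_z)^2\leqslant\delta_z$ and, by (9), $|g(\xi_z)-v_z|\leqslant\delta_z/8$. Hence $v_z\in A_k(t)$ as soon as $2\delta_z\leqslant2^{-k}$. This holds if $\|t-\tau_z\|\leqslant c_1k^{-2/d}$, for a suitable $c_1>0$. Consider the compact sets:

$$B_k=\{(t,v_z)\mid z\in E,\ \|t-\tau_z\|\leqslant c_1k^{-2/d}\}\subseteq\mathbb R^d\times\mathbb R.$$

The section of $B_k$ at $t$ lies in $A_k(t)$, and it is empty for $t$ outside a fixed ball. By Fubini's theorem, $\sum_{k\geqslant2}k|B_k|<\infty$. Integrating in the other order gives $|B_k|\geqslant c_2k^{-2}|Y|$. Since $\sum1/k$ diverges, $|Y|=0$. $\square$

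THEOREM 4. *Let $M\neq\emptyset$ and $p=4$. If $f\in G^\sigma$ with $\sigma\leqslant\frac{n-1}{n-3}$, then $|f(S)|=0$.*

*Proof.* Put $d_0=m+1=n-3$. We may assume that $\sigma=1+2/d_0$. By Proposition 1 and Theorem 1(ii), it suffices to prove that $|F(Z)|=0$ for each admissible pair of type $(d,2)$ with $F\in G^\sigma$ and $0\leqslant d\leqslant d_0$. We use induction on $d$.

Let $Z^0$ be the set of points of $Z$ at which all derivatives $\partial_\tau^\beta F$, $|\beta|\geqslant1$, vanish. Take $z=(\tau,w)$ and $z'=(\tau',w')$ in $Z^0$, both in a box given by Lemma 1, and put $s=\|\tau-\tau'\|$. Taylor's formula in $\tau$ at $z'$ gives, for every $j\geqslant1$:

$$|F(\tau,w')-F(z')|\leqslant C^{j+1}(j!)^{\sigma-1}s^j\leqslant C\big(Cj^{2/d_0}s\big)^j.$$

For small $s>0$, choose the largest $j$ with $Cj^{2/d_0}s\leqslant\frac12$. The right-hand side is then at most $C\exp(-cs^{-d_0/2})$. After enlarging $C$, this bounds the left-hand side for all the values of $s$ that occur.

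Taylor's formula in $w$, together with (2), gives $|F(\tau,w')-F(z)|\leqslant C\|\xi(z)-\xi(z')\|^2$. Thus Lemma 3 applies to the points $(\xi(z),\tau,F(z))$, where $\mathbb R^d$ is regarded as a subspace of $\mathbb R^{d_0}$. Countably many boxes cover $Z^0$, so $|F(Z^0)|=0$. If $d=0$, then $Z=Z^0$ and we are done.

Let $z\in Z\setminus Z^0$. The first nonvanishing $\tau$-derivative of positive order at $z$ has order at least $2$. Hence $z$ belongs to one of the countably many hypersurfaces:

$$\{\partial_\tau^\beta F=0,\ \ \partial_{\tau_i}\partial_\tau^\beta F\neq0\},\qquad|\beta|\geqslant1,\quad1\leqslant i\leqslant d.$$

By the implicit function theorem in $G^\sigma$, each of them is covered by the images of countably many $G^\sigma$ maps $\psi(\hat\tau,w)=(T(\hat\tau,w),w)$, with $\hat\tau\in\mathbb R^{d-1}$. On $\psi^{-1}(Z)$ the chain rule gives $\partial_{\hat\tau}(F\circ\psi)=0$ and $\partial_w(F\circ\psi)=(\partial_wF)\circ\psi$. So $(F\circ\psi,\psi^{-1}(Z))$ is admissible of type $(d-1,2)$, and the induction hypothesis applies. $\square$

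COROLLARY 2. *Suppose that* Minty VI$(f',K)$ *has a solution. The Stampacchia values form a null set if $n\leqslant3$ and $f\in C^n$, and if $n=4$ and $f\in G^3$.*

*Proof.* Since $p\leqslant n$, this follows from Corollary 1 and Theorem 4. $\square$

The same holds for $n=1$, where (1) leaves only the values described in Proposition 1(i).

## 5. IAR Functions with Many Stampacchia Values

In this section we prove that the exponents in Theorems 2 and 4 cannot be improved. We use staircases with prescribed critical values (compare (Bates and Norton (1996))), and the device of Grinberg (1985) of adding Cantor sets of critical values.

For an infinite set $D=\{n_1<n_2<\cdots\}$ of positive integers, put:

$$C_D=\Big\{\sum_k\varepsilon_k2^{-n_k}\ \Big|\ \varepsilon_k\in\{0,1\}\Big\}.$$

For disjoint sets we have $C_D+C_{D'}=C_{D\cup D'}$, and $C_{\mathbb N}=[0,1]$. If $D$ has a density, this density is the Hausdorff dimension of $C_D$ (Bishop and Peres (2017), Chapter 1).

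A *step* is a nondecreasing smooth function $\chi$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$. Every class $G^\sigma$ with $\sigma>1$ contains a step.

DEFINITION 4. A staircase for $D$ is a nondecreasing $C^1$ function $g:\mathbb R\to[0,\max C_D]$ which vanishes exactly on $(-\infty,0]$ and, for some $L>0$, takes every value in $C_D$ at a critical point in $[0,L]$.

LEMMA 4.

(i) *Let $r\geqslant1$ be an integer. If $n_k\geqslant r(k+\gamma\log_2k)-C$ for some $\gamma>1$, then $D$ has a $C^r$ staircase with bounded derivatives up to order $r$.*

(ii) *If $n_k\geqslant c\,2^{k/\kappa}$ with $0<\kappa<\sigma-1$, then $D$ has a $G^\sigma$ staircase.*

*Proof.* Put $\ell_k=2^{-k}k^{-\gamma'}$, with $1<\gamma'<\gamma$ in case (i) and $\gamma'=2$ in case (ii). Let $L=\sum2^{k-1}\ell_k$. Construct a Cantor set in $[0,L]$ by removing, at stage $k$, a central open gap of length $\ell_k$ from each of the $2^{k-1}$ current intervals. Set:

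$$R_k=\sum_{i>k}2^{-n_i},\qquad J_k=2^{-n_k}-R_k=R_{k-1}-2R_k.$$

Then $0\leqslant J_k\leqslant2^{-n_k}$ and $2^kR_k\to0$. For a step $\chi$, define:

$$g(x)=\sum_{k\geqslant1}J_k\sum_a\chi\Big(\frac{x-a}{\ell_k}\Big),$$

where $a$ runs over the left endpoints of the gaps of stage $k$.

The increase of $g$ across an interval remaining after stage $k$ is $\sum_{i>k}2^{i-k-1}J_i=R_k$. In particular, the series converges uniformly and $0\leqslant g\leqslant R_0$. At the point of the Cantor set with address $(\varepsilon_k)$, the value of $g$ is $\sum\varepsilon_k(R_k+J_k)=\sum\varepsilon_k2^{-n_k}$. It also follows that $g>0$ on $(0,\infty)$.

For $j\geqslant1$, the $j$th derivatives of the summands have disjoint supports and vanish on the Cantor set. At stage $k$ they are bounded by:

$$2^{-n_k}\ell_k^{-j}\sup|\chi^{(j)}|.\tag{10}$$

In case (i) this tends to $0$ for $j\leqslant r$. The differentiated series therefore converge uniformly, which proves the assertion.

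In case (ii), (10) tends to $0$ for every $j$. Choose $\kappa<\kappa'<\sigma-1$ and take $\chi\in G^{\sigma-\kappa'}$. We have $\ell_k^{-1}\leqslant Cn_k^{\kappa'}$ and $\sup_{x>0}2^{-x}x^{\kappa'j}\leqslant C^j(j!)^{\kappa'}$. Hence (10) is at most $C^{j+1}(j!)^\sigma$, uniformly in $k$. $\square$

LEMMA 5.

(i) *Let $r_1,\dots,r_l$ be positive integers and $s=\sum1/r_i$. There are disjoint sets $D_i$ having $C^{r_i}$ staircases as in Lemma 4(i), whose union has density $s$ if $s\leqslant1$, and equals $\mathbb N$ if $s>1$.*

(ii) *Let $d\geqslant1$ and $\sigma>1+2/d$. Then $\mathbb N$ can be partitioned into two sets having $C^2$ staircases as in Lemma 4(i), and $d$ sets having $G^\sigma$ staircases.*

*Proof.* (i) If $s\leqslant1$, take disjoint periodic sets of densities $1/r_i$, and delete from each the elements whose rank is a perfect square. The densities do not change, and the $k$th remaining element is at least $r_i(k+\sqrt k)-C$. If $s>1$, partition $\mathbb N$ into periodic sets with the rational densities $1/(sr_i)$. Their $k$th elements are at least $sr_ik-C$. In both cases Lemma 4(i) applies.

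(ii) Choose $\gamma>1$ with $\kappa=2\gamma/d<\sigma-1$, and put $P=\{i+\lfloor2^{i/\gamma}\rfloor\mid i\geqslant1\}$. This set has at least $\gamma\log_2k-C$ elements in $[1,k]$. Hence the sets

$$D_1=\{2j-1\mid j\in\mathbb N\setminus P\},\qquad D_2=\{2j\mid j\in\mathbb N\setminus P\}$$

satisfy Lemma 4(i) with $r=2$. The $l$th integer outside $D_1\cup D_2$ is at least $2^{l/(2\gamma)}$. Distribute these integers cyclically among $d$ sets. The $k$th element of each set is at least $c\,2^{dk/(2\gamma)}=c\,2^{k/\kappa}$, so Lemma 4(ii) applies. $\square$

In each of the next three examples $K$ is a convex body and $M=\operatorname{argmin}(f,K)$.

EXAMPLE 1. Let $f$ be a staircase for $D$. For $K=[0,L]$ we have $M=\{0\}$, and for $K=[-1,L]$ we have $M=[-1,0]$. In both cases $f(S)\supseteq C_D$.

The other two examples use a common cone. Let $q\geqslant1$, and let $h:\mathbb R^q\to[0,\infty)$ be a $C^2$ function with bounded second derivatives. Fix a bounded set $\Gamma$ of critical points of $h$. After a dilation of the variable, which does not change $h(\Gamma)$, the function $\varphi(z)=\|z\|^2+h(z)$ is convex. Choose $R>\sup_\Gamma\varphi$ and put:

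$$Q=\{(z,s)\mid\varphi(z)\leqslant s\leqslant R\},\qquad\widehat Q=\{t(z,s,1)\mid(z,s)\in Q,\ t\geqslant0\}.$$

We denote the points of $\mathbb R^{q+2}$ by $(y,v,t)$. For $z\in\Gamma$, let $N(z)=(-2z,\,1,\,2\|z\|^2-\varphi(z))$. Since $\varphi'(z)=2z$, convexity gives, on $\widehat Q$:

$$\langle N(z),t'(z',s',1)\rangle=t'\big(s'-\varphi(z)-\langle\varphi'(z),z'-z\rangle\big)\geqslant0,\tag{11}$$

with equality along the ray through $(z,\varphi(z),1)$.

EXAMPLE 2. Let $g$ be a staircase for $D$ and $\chi$ a step. Put $K=\widehat Q\cap\{t\leqslant1+L\}$ and:

$$f(y,v,t)=g(t-1)+\frac{\chi(t)}{t^2}\big(t^2+tv-\|y\|^2\big).$$

Here $\chi(t)/t^2=\int_0^1(1-\lambda)\chi''(\lambda t)\,d\lambda$ is smooth on $\mathbb R$, and it belongs to $G^\sigma$ if $\chi$ does. On $K$ we have:

$$f\big(t(z,s,1)\big)=g(t-1)+\chi(t)\big(1+s-\|z\|^2\big).$$

Since $s-\|z\|^2\geqslant h(z)\geqslant0$, this is nondecreasing in $t$ and positive for $t>0$. By Theorem 1(i), $M=\operatorname{argmin}(f,K)=\{0\}$.

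Let $x=t(z,\varphi(z),1)$, where $z\in\Gamma$ and $t-1\in[0,L]$ is a critical point of $g$. Then $\chi(t)=1$ and $\chi'(t)=0$, so $f'(x)=N(z)/t$. By (11), $x\in S$. Therefore:

$$f(S)\supseteq1+C_D+h(\Gamma).$$

EXAMPLE 3. By Lemma 5(i), there are $C^2$ staircases $h_1,h_2,h_3$ for three sets partitioning $\mathbb N$. Take $q=3$ and $h(z)=\frac12\sum h_i(z_i)$. Then $0\leqslant h\leqslant\frac12$, and we can choose $\Gamma$ with $h(\Gamma)=[0,\frac12]$. Put $b(z,s)=1-s+\|z\|^2$ and define, in $\mathbb R^5$:

$$f(y,v,t)=2t-t^2+tv-\|y\|^2,$$

$$K=\{t(z,s,1)\in\widehat Q\mid t\leqslant2,\ t\,b(z,s)\leqslant1\}.$$

The function $t\,b(z,s)=t-v+\|y\|^2/t$, extended by $0$ at the origin, is convex and continuous on $\widehat Q$. Thus $K$ is a convex body.

Along a ray we have $f=2t-t^2b$. Within $K$ its derivative $2(1-tb)$ is nonnegative, and $f\geqslant t$. Hence $M=\operatorname{argmin}(f,K)=\{0\}$.

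For $z\in\Gamma$, take $t=1/(1-h(z))$ and $x=t(z,\varphi(z),1)$. Then $x\in K$ and $tb=1$. Direct computation gives $f'(x)=tN(z)$ and $f(x)=t$. By (11), $x\in S$, and so $f(S)\supseteq[1,2]$.

THEOREM 5. *Let $n\geqslant2$, $0\leqslant m\leqslant n$ and $p=n-m$. In each of the following cases there are a convex body $K\subseteq\mathbb R^n$ and a function $f$ on $\mathbb R^n$ such that $M=\operatorname{argmin}(f,K)$ has dimension $m$ and the stated properties hold.*

(i) *Given an integer $r\geqslant1$, let $\alpha$ be as in (4). Then $f\in C^r$, and $f(S)$ has Hausdorff dimension $\alpha$ if $\alpha\leqslant1$, and contains an interval if $\alpha>1$.*

(ii) *If $p=4$ and $\sigma>\frac{n-1}{n-3}$, then $f\in G^\sigma$ and $f(S)\supseteq[1,2]$.*

(iii) *If $p\geqslant5$, then $f$ is a quadratic polynomial and $f(S)\supseteq[1,2]$.*

*Proof.* Consider a product of convex bodies $K_i$ with the function $\sum f_i(x_i)$, and suppose that $M_i=\operatorname{argmin}(f_i,K_i)$ for each factor. Adding the inequalities shows that $\prod S_i\subseteq S$ and $\prod M_i\subseteq M$. By Theorem 1(i), $M=\prod M_i=\operatorname{argmin}(f,K)$. So the dimensions of the Minty solution sets add up, and $f(S)\supseteq\sum f_i(S_i)$.

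(i) Suppose first that $\alpha=n/r$. Apply Lemma 5(i) with $n$ orders equal to $r$. Take the product of the corresponding instances of Example 1, using the interval $[-1,L]$ in exactly $m$ factors.

Otherwise $q=p-2\geqslant1$ and $\alpha=q/2+(m+1)/r$. Apply Lemma 5(i) with $q$ orders equal to $2$ and $m+1$ orders equal to $r$. This gives $C^2$ staircases $h_1,\dots,h_q$ and $C^r$ staircases $g_0,\dots,g_m$. Use $g_0$ and $h(z)=\sum h_i(z_i)$ in Example 2, with $\Gamma$ the product of the bounded sets of critical points in Definition 4. Take the product with $m$ instances of Example 1, built from $g_1,\dots,g_m$ on intervals of the form $[-1,L]$.

In both cases $f(S)$ contains a translate of $C_D$, where $D$ has density $\alpha$ if $\alpha\leqslant1$, and $D=\mathbb N$ if $\alpha>1$. Theorem 2 supplies the upper bound for the dimension.

(ii) Repeat the second construction with $q=2$ and $\chi\in G^\sigma$, using the staircases of Lemma 5(ii) for $d=m+1=n-3$. Then $f\in G^\sigma$ and $f(S)\supseteq1+C_{\mathbb N}=[1,2]$.

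(iii) Take the product of Example 3 with $p-5$ copies of the function $x^2$ on $[0,1]$ and $m$ copies of the zero function on $[0,1]$. $\square$

Corollary 1 and Theorems 4 and 5 establish the table in the Introduction. We single out the case of a unique Minty solution.

COROLLARY 3. *For each $\sigma>3$ there are a convex body $K\subseteq\mathbb R^4$ and a function $f\in G^\sigma\cap\mathrm{IAR}(K,0)$ such that the minimization of $f$ over $K$ is Tykhonov and Levitin–Polyak well-posed, while every number in $[1,2]$ is a Stampacchia value. In $\mathbb R^5$ this happens with a quadratic $f$.*

*Proof.* Apply Theorem 5 with $m=0$. Both kinds of well-posedness hold because $K$ is compact, $f$ is continuous on the whole space, and the minimizer is unique. $\square$

REMARK 2. The Minty solution cannot be dispensed with in Corollary 2 when $n=4$. With $h$ as in Example 3, take $K=Q\subseteq\mathbb R^4$ and $f(z,s)=s-\|z\|^2$. By (11), each point $(z,\varphi(z))$ with $z\in\Gamma$ is a Stampacchia solution. Hence this quadratic function has $f(S)\supseteq[0,\frac12]$.

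REMARK 3. The examples in Corollary 3 have no quasiconvex counterpart. Let $f\in C^n(\mathbb R^n)$ be quasiconvex, and let $x\in S$ with $f'(x)\neq0$. If $f(y)<f(x)$ for some $y\in K$, then $\langle f'(x),y'-x\rangle\leqslant0$ for all $y'$ near $y$. This forces $\langle f'(x),y-x\rangle<0$, a contradiction. Thus each Stampacchia value is either the minimum or a critical value, and $|f(S)|=0$ in every dimension.
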